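# Independent Component Analysis with Identically Distributed Sources Is as Hard as Learning with Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that independent component analysis (ICA) is computationally hard under the Learning with Errors (LWE) assumption. This holds even when the mixing matrix is orthogonal, all $d$ sources have the same known non-Gaussian law, and $O(d\log d)$ samples determine every component. Each source is a discrete Gaussian plus a small amount of noise. We show that a random rotation of $d$ such sources is indistinguishable from a spherical Gaussian, given any polynomial number of samples. Hence no efficient algorithm finds a direction with correlation $d^{-1/2+\Omega(1)}$ with any component. Earlier reductions from LWE need a large subspace of Gaussian sources, which makes the ICA model unidentifiable. Ours needs no Gaussian source. As an application, integer quantization of a Gaussian weight matrix does not let an efficient attacker undo an unknown rotation from suitably noisy observations.

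## 1 Introduction

Recovering independent signals from their linear mixtures is a basic task in unsupervised learning. The mixing matrix is identifiable when at most one source is Gaussian [1]. Polynomial-time algorithms require more: the non-Gaussianity must be visible in an accessible statistic, such as a low-order cumulant [2, 3, 4]. It is natural to ask whether some such requirement is necessary, or whether an ICA model that is learnable from few samples is always learnable efficiently.

The same question arises in model extraction. Carlini et al. [5] recover the last layer of a language model up to a linear, and in principle orthogonal, change of basis. Production weights are quantized, and typically only the correct basis puts them on the quantization grid. They leave open whether an attacker can use this to remove the ambiguity efficiently, since worst-case NP-hardness says nothing about typical weights. For independent random weights, this is ICA with identically distributed discrete sources.

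Existing reductions from standard lattice problems do not answer either question. They hide non-Gaussian directions among many Gaussian ones [6, 7], and their security parameter is the dimension of the Gaussian part. When every source is quantized, that dimension is zero.

In this paper we give a reduction from LWE that needs no Gaussian part. The sources are discrete Gaussians of width $s$ on $\mathbb Z$, with additive noise of standard deviation $\sigma\le1$. Under polynomial LWE, both detection and weak recovery are hard whenever $s\sigma\ge d^{c}$ for a constant $c>0$. Under subexponential LWE, $s\sigma\ge\operatorname{polylog}(d)$ suffices. The noise can therefore be much smaller than the grid step, and the quantized values need only $O(\log\log d)$ bits, which is the optimal order.

The main ingredient is an explicit, very large family of integer matrices that are skew-symmetric and orthogonal up to scale. With such a matrix as an LWE secret, the same coordinates can hold both an LWE input and its label, and the resulting distribution still has independent components.

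## 2 Related Work

Frieze, Jerrum and Kannan [2] and Goyal, Vempala and Xiao [3] give efficient ICA algorithms under cumulant conditions. Auddy and Yuan [4] show that, with kurtosis bounded away from zero, about $d$ samples suffice statistically, while low-degree polynomial algorithms need $\tilde\Omega(d^2)$. Our lower bound concerns different sources, and it applies to all polynomial-time algorithms and all polynomial sample sizes. The exponential lower bound in [8] is information-theoretic and concerns underdetermined ICA.

The closest work is on continuous LWE. Bruna, Regev, Song and Tang [6] prove that one hidden, noisy discrete Gaussian direction is hard to detect, and extend this to several directions with a Gaussian complement. Gupte, Vafa and Vaikuntanathan [7] give a direct reduction from LWE. With exponentially small noise, a single hidden direction can be found by lattice reduction [9, 10].

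Without noise, our recovery problem is essentially the average-case lattice isomorphism problem for $\mathbb Z^d$ [11, 12]. Its hardness is a separate assumption that is not known to follow from LWE. The noiseless samples are also easy to distinguish from Gaussian ones (Section 4). To our knowledge, ours is the first LWE-based hardness result for ICA with identically distributed sources that is identifiable from few samples.

We use four known techniques: lossy LWE samples [13], Gaussian lifting and convolution [7, 14], probing a distinguisher by varying the noise level [15], and the powers-of-two gadget [16]. The versions we need are proved below.

## 3 Problem Definition

Let $\varphi_t$ be the density of $\mathcal N(0,t^2I)$, and let $\theta_t(x)=\sum_{z}\varphi_t(x+z)$, where $z$ ranges over integer vectors. The dimension will be clear from context. The discrete Gaussian $D_s$ gives $z\in\mathbb Z$ probability $\varphi_s(z)/\theta_s(0)$. We write $\mathbb T=\mathbb R/\mathbb Z$.

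Fix $0<\sigma\le1\le s$. In the model $\mathrm{ICA}(d,s,\sigma)$, a Haar-random orthogonal matrix $O$ is drawn once. The learner then receives $N$ independent samples
$$y=O(z+\sigma g),\qquad z\sim D_s^{\otimes d},\quad g\sim\mathcal N(0,I_d).\tag{1}$$
We consider two tasks.

- **Detection:** distinguish these samples from samples of $\mathcal N(0,(s^2+\sigma^2)I_d)$. The advantage is the absolute difference of the acceptance probabilities.
- **Weak recovery with exponent $c'>0$:** output a unit vector $u$ with $\|O^\top u\|_\infty\ge d^{-1/2+c'}$. A random vector achieves order $\sqrt{(\log d)/d}$.

The problem $\mathrm{LWE}(\lambda,q,\alpha)$ with $n$ equations [17] is to distinguish
$$(C,\ Cb/q+\alpha\xi \bmod 1)\qquad\text{from}\qquad(C,\ a).$$
Here $C\in\mathbb Z_q^{n\times\lambda}$, $b\in\mathbb Z_q^\lambda$ and $a\in\mathbb T^n$ are uniform, and $\xi\sim\mathcal N(0,I_n)$. Following the usual convention, we describe reductions with real numbers and exact sampling.

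## 4 The Hybrid Approach

The direct approach is to start from a Gaussian and discretize one direction at a time, as in [6]. Each new direction is hidden inside the subspace that is still Gaussian. The argument stops working when this subspace becomes small.

The last directions change the problem. For two samples from (1),
$$\langle y,y'\rangle=\langle z,z'\rangle+\sigma\langle z,g'\rangle+\sigma\langle g,z'\rangle+\sigma^2\langle g,g'\rangle.$$
The first term is an integer, and the rest has mean zero and variance at most $3ds^2\sigma^2$. If $s\sigma\le1/(100\sqrt d)$, the inner product lies within $0.1$ of an integer with probability at least $0.97$. For Gaussian samples this probability is about $0.2$.

So two samples solve detection in this regime. With a Gaussian complement and $s$ large enough, detection stays hard at every inverse-polynomial noise level [6]. A reduction for the full model must therefore involve the product $s\sigma$.

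## 5 The Proposed Reduction

We first rescale. Put
$$\gamma=\frac{s^2}{\sqrt{s^2+\sigma^2}},\qquad \nu=\frac{s\sigma}{\sqrt{s^2+\sigma^2}},\qquad p_{v,\delta}(y)=\varphi_\gamma(y)\,\theta_{\sqrt v}(y-\delta).$$
Completing the square shows that $\frac{s^2}{s^2+\sigma^2}(z+\sigma g)$ has density proportional to $p_{\nu^2,0}$. Call this law $P$. The null law becomes $\mathcal N(0,\gamma^2I)$. The same calculation gives a sampler for the normalized density $p_{v,0}$, for any $v>0$.

Let $\mathcal D$ be a detector for the rescaled problem with $N$ samples and advantage at least $\varepsilon$. Call $J\in\mathbb Z^{n\times n}$ **$k$-conformal** if
$$J^\top=-J,\qquad J^\top J=k^2I.$$
For such a matrix, $I-\mu J$ is a multiple of an orthogonal matrix for every real $\mu$. We use the parameters
$$\Lambda=\frac{Nds}{\varepsilon},\quad r^2=\log\Lambda,\quad \beta=\frac{\nu}{\sqrt2},\quad \varsigma=\frac\beta k,$$
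$$\omega^2=\gamma^2-k^2r^2,\quad \rho^2=r^2+\varsigma^2,\quad \tau=\frac{\omega\varsigma}{\rho}.$$
A **$J$-sample** is a pair $(a,\ Ja+\beta g\bmod1)$, where $a$ is uniform on $\mathbb T^n$ and $g$ is standard Gaussian.

Algorithm 1 turns a $J$-sample into an ICA sample without knowing $J$. It stores the input $a$ in the high-order digits of its output and the label in the low-order digits.

> **Algorithm 1: Convert$(a,t)$**
>
> 1. Draw $x\in a+\mathbb Z^n$ with probability proportional to $\varphi_\rho(x)$.
> 2. Draw $y\in t+\mathbb Z^n$ with probability proportional to $\varphi_\tau(y-r\omega x/\rho^2)$.
> 3. Return $\gamma y/\omega$.

Moving $a$ slightly translates the hidden grid by a multiple of a column of $J$. Because the sources are symmetric and identically distributed, the detector responds, to second order, only to the length of this translation. Algorithm 2 uses this to read off $J$. Let $\zeta=\Lambda^{-5}$ and $\mathcal V=[\nu^2,r^2]\cap(\nu^2+\Lambda^{-6}\mathbb Z)$.

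> **Algorithm 2: Recovering $J$ from $J$-samples**
>
> **Trial$(i,v,j,l,c)$:**
>
> 1. Take $i$ fresh $J$-samples. Replace the last one, $(a,t)$, by $(a-\zeta e_l,\ t-\zeta ce_j+\sqrt{v-\nu^2}\,g')$, where $g'$ is a fresh standard Gaussian.
> 2. Apply Convert to each pair.
> 3. Append $d-n$ coordinates to each result. Draw them from the normalized $p_{\nu^2,0}$ for the first $i-1$ vectors, and from the normalized $p_{v,0}$ for the last.
> 4. Multiply all $i$ vectors by one fresh Haar matrix. Add $N-i$ samples from $\mathcal N(0,\gamma^2I_d)$ and run $\mathcal D$.
>
> **Main procedure:**
>
> 1. For all $i\in[N]$, $v\in\mathcal V$, $j,l\in[n]$ and integers $|c|\le k+1$, let $F(i,v,j,l,c)$ be the acceptance frequency in $\lceil\Lambda^{24}\rceil$ trials.
> 2. For each $j,l$, output as $\hat J_{jl}$ an integer $\kappa\in[-k,k]$ that minimizes $\max_{i,v}|F(i,v,j,l,\kappa-1)-F(i,v,j,l,\kappa+1)|$.

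Finally, we use Algorithm 2 to attack LWE. We draw $J$ ourselves from a large family, label the challenge vectors with it, and test whether Algorithm 2 returns it. If the challenge vectors are uniform, it does. If they are LWE vectors, the labels reveal essentially only $JC\bmod q$, which has too few bits to determine $J$.

## 6 Identifiability Analysis

We first verify that the model is statistically easy.

**Theorem 1.** *Let $\sigma\le1/10$ and $s^2\ge\max\{9,\log d\}$. There is an absolute constant $C_0$ such that, if $N\ge C_0d\log(ds)$, then with probability at least $0.99$ the set*
$$\Big\{u:\ \|u\|=1,\ \ \frac1N\sum_{i=1}^N\cos(2\pi\langle u,y_i\rangle)\ge\frac12\Big\}$$
*contains every column of $O$, and each of its elements is within $1/s$ of a column up to sign.*

The proof is in Appendix A.

## 7 Hardness Analysis

Our main result is the following unconditional reduction, proved in Appendix B.

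**Theorem 2.** *Let $\lambda,q\ge2$ and $B=\lambda\log_2q$. There is an integer $n=O(B\log^2B)$, depending only on $B$, with the following property. Suppose that $\mathcal D$ solves detection for $\mathrm{ICA}(d,s,\sigma)$ with $N$ samples and advantage at least $\varepsilon$, and that*
$$d\ge n,\qquad s\sigma\ge8n^2\log\Lambda,\qquad\text{where }\Lambda=Nds/\varepsilon.\tag{2}$$
*Then, for every $\alpha\le\Lambda^{-20}$, there is an algorithm for $\mathrm{LWE}(\lambda,q,\alpha)$ with $n$ equations and advantage at least $\Lambda^{-36}$. It uses $\operatorname{poly}(\Lambda)$ operations and calls to $\mathcal D$.*

**Assumptions.** In both assumptions, $q=\lceil\sqrt\lambda/\alpha\rceil$.

**A1: Polynomial LWE.** For every constant $C\ge1$ and $\alpha=\lambda^{-C}$, polynomial-size circuits have negligible advantage against $\mathrm{LWE}(\lambda,q,\alpha)$.

**A2: Subexponential LWE.** There is $c_0\in(0,1)$ such that, for $\alpha=2^{-\lambda^{c_0}}$ and all large $\lambda$, circuits of size $2^{\lambda^{c_0}}$ have advantage less than $2^{-\lambda^{c_0}}$.

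For these parameters, worst-case GapSVP and SIVP in dimension $\lambda$, with approximation factor $\tilde O(\lambda/\alpha)$, reduce quantumly to LWE [15, 17].

**Theorem 3.** *Let $\sigma\le1$ and $s\le\operatorname{poly}(d)$. Suppose either that A1 holds and $s\sigma\ge d^c$ for a constant $c>0$, or that A2 holds and $s\sigma\ge(\log d)^{8/c_0+2}$. Then the following hold for every polynomial-time algorithm and every constant $c'>0$.*

1. *Its detection advantage is $d^{-\omega(1)}$.*
2. *It achieves weak recovery with exponent $c'$ with probability $d^{-\omega(1)}$.*
3. *Replace $D_s$ in (1) by the law of the integer nearest to an $\mathcal N(0,s^2)$ variable. If $N\le c_1s^8/d$, where $c_1>0$ is an absolute constant, then for large $d$ it achieves weak recovery with probability less than $1/2$.*

The proof is in Appendix C.

*Remark 1.* Take $\sigma=1/10$ and $s=10d^c$. By Theorem 1, $O(d\log d)$ samples locate every component. Under A1, no polynomial number of samples lets an efficient algorithm locate even one.

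*Remark 2.* Under A2 we can take $s=\operatorname{polylog}(d)$, so the entries of $z$ fit in $O(\log\log d)$ bits with high probability. This order is optimal for our source family. By Poisson summation, the fourth cumulant of $D_s$ equals $(2\pi s^2)^4$ times that of $D_{1/(2\pi s)}$, and the latter is at least $e^{-2\pi^2s^2}$. When $s=O(\sqrt{\log d})$ this is inverse-polynomial, so cumulant methods [2, 3] run in polynomial time.

*Remark 3.* Part 3 addresses the question in [5]. Let $W$ be an $N\times d$ Gaussian weight matrix rounded to the nearest grid point, and suppose an attacker sees $(W+\sigma E)O^\top$ with $E$ standard Gaussian. Once $N$ exceeds a large constant times $d$, any column of $W$ would give a column of $O$ to within $O(1/s)$ by least squares. Under the hypotheses of part 3, the attacker therefore cannot recover even one column of $W$ with probability $2/3$.

*Remark 4.* Randomized rounding removes the restriction on $N$. Round $x\sim\mathcal N(0,s^2-\log^2d)$ to $z\in\mathbb Z$ with probability proportional to $\varphi_{\log d}(z-x)$, as in [14]. Since $\theta_{\log d}=1\pm d^{-\omega(1)}$, the result is within $d^{-\omega(1)}$ of $D_s$ in total variation, and parts 1 and 2 apply.

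## 8 Conclusions and Future Work

Under LWE, identifiability from nearly linear sample size does not make ICA tractable, even for orthogonal mixtures of sources with one known law. The same result gives an average-case barrier to breaking rotational symmetry through integer quantization.

The result is asymptotic, and we have not optimized the polynomial losses. It concerns random weights and gives no concrete security level for a trained 4-bit or 8-bit model. It also requires noise. Detection remains open when $s\sigma$ lies between $d^{-1/2}$ and $\operatorname{polylog}(d)$, and we do not know whether hardness of noiseless recovery follows from LWE.

---

# Supplementary Materials

## A Proof of Theorem 1

By rotation we may assume $O=I$. For a unit vector $u$, let $f(u)=\mathbb E\cos(2\pi\langle u,y\rangle)$, and let $\hat f(u)$ be the empirical average. Poisson summation gives
$$f(u)=e^{-2\pi^2\sigma^2}\,\frac{\sum_{w\in\mathbb Z^d}e^{-2\pi^2s^2\|u-w\|^2}}{\sum_{w\in\mathbb Z^d}e^{-2\pi^2s^2\|w\|^2}}.$$
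In particular $f(\pm e_j)=e^{-2\pi^2\sigma^2}\ge0.82$.

A periodized Gaussian has positive Fourier coefficients, so it is largest at the origin. Hence, if $\operatorname{dist}(u,\mathbb Z^d)\ge1/s$,
$$f(u)\le e^{-\pi^2}\sum_we^{-\pi^2s^2\|u-w\|^2}\le e^{-\pi^2}\big(1+3e^{-\pi^2s^2}\big)^d\le0.01.$$
Since $s\ge3$, the only integer points within $1/s$ of the unit sphere are the $\pm e_j$. It thus suffices to show $\sup_u|\hat f(u)-f(u)|\le0.3$.

The function $f$ is $O(s\sqrt d)$-Lipschitz. By Markov's inequality, so is $\hat f$ with probability $0.995$. Take a net of the sphere whose radius is a small constant times $1/(s\sqrt d)$. It has $e^{O(d\log(ds))}$ points. Hoeffding's inequality and a union bound over the net complete the proof. ∎

## B Proof of Theorem 2

We construct the family of secrets (Lemma 1), analyze Algorithm 1 (Lemma 2), analyze Algorithm 2 (Lemmas 3 and 4), and then attack LWE.

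### B.1 A large family of conformal matrices

**Lemma 1.** *Let $m\ge2$, let $\ell$ be the least positive integer with $2^\ell>m(\ell+1)$, and let $n=2m(\ell+6)$. There are an integer $k\le n^2$ and a polynomial-time injective map from $\{0,1\}^{m\times m}$ to the $k$-conformal matrices in $\mathbb Z^{n\times n}$.*

*Proof.* Let $a_1,\dots,a_m\in\{0,1\}^m$ be the input, and let $u=(1,2,\dots,2^{\ell-1})$. Split $n/2$ coordinates into one data block of size $m$, $m$ check blocks of size $\ell$, and $m$ private blocks of size $5$. We build vectors $w_1,\dots,w_m$ in order.

- The data block of $w_t$ is $a_t$.
- For $j=1,\dots,t-1$ in order, check block $j$ of $w_t$ is the binary expansion $b_{t,j}\in\{0,1\}^\ell$ of
$$c_{t,j}=\langle a_j,a_t\rangle+\sum_{i<j}\langle b_{j,i},b_{t,i}\rangle.$$
This is possible because $0\le c_{t,j}\le m+m\ell<2^\ell$.
- Check block $t$ of $w_t$ is $-u$, and its later check blocks are zero.
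- Private block $t$ of $w_t$ consists of a $1$ followed by four integers whose squares sum to
$$m+m\ell-\|a_t\|^2-\sum_{j<t}\|b_{t,j}\|^2\ge0.$$
These exist by Lagrange's theorem and can be found by exhaustive search. The other private blocks of $w_t$ are zero.

For $j<t$ we have $\langle w_j,w_t\rangle=c_{t,j}-\langle u,b_{t,j}\rangle=0$. Every $w_t$ has squared norm
$$k:=\|u\|^2+m+m\ell+1.$$
Minimality of $\ell$ gives $2^{\ell-1}\le m\ell$, so $\|u\|^2\le\frac43m^2\ell^2$ and $k\le n^2$. Set
$$M=kI-2\sum_{t=1}^mw_tw_t^\top,\qquad J=\begin{pmatrix}0&M\\-M&0\end{pmatrix}.$$
Then $M$ is symmetric and $M^2=k^2I$, so $J$ is $k$-conformal.

If $e$ is the first coordinate vector of private block $t$, then $Me=ke-2w_t$. Thus $J$ determines every $a_t$. ∎

**Notations.** Choose the least $m\ge2$ for which
$$m^2\ge nB+3.\tag{3}$$
Since $\ell=O(\log m)$, we have $m=O(B\log B)$ and $n=O(B\log^2B)$. This defines the integer $n$ in Theorem 2. Let $\mathcal J$ be the resulting family of $2^{m^2}$ matrices.

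Since $n\ge32$, condition (2) implies $\Lambda\ge10^5$ and $s\ge s\sigma\ge8kr^2$. Also $\gamma\ge s/\sqrt2$ and $\sigma/\sqrt2\le\nu\le1$. It follows that $\omega\ge\gamma/\sqrt2$, that $r\le\rho\le\sqrt2r$, and that
$$\gamma\ge r,\qquad \tau\ge\frac{s\sigma}{4\sqrt2\,kr}\ge r,\qquad \nu^2\ge\frac{32}{s^2},\qquad \frac k\beta\le\frac s4.\tag{4}$$
In any dimension at most $d$, and for any $t\ge r$, Poisson summation gives
$$\|\theta_t-1\|_\infty\le\big(1+3e^{-2\pi^2r^2}\big)^d-1\le\eta:=\Lambda^{-18}.\tag{5}$$
The total mass of $p_{v,\delta}$ is $\theta_{\sqrt{\gamma^2+v}}(\delta)$, so it lies in $[1-\eta,1+\eta]$.

### B.2 The conversion

**Lemma 2.** *For each $k$-conformal $J$ there is an orthogonal matrix $Q$ such that the following holds for all $v\ge\nu^2$ and $\delta\in\mathbb R^n$. Let $a$ be uniform on $\mathbb T^n$, and let*
$$t=Ja+\delta+\sqrt{v-\beta^2}\,g\bmod1.$$
*Then the density of $\mathrm{Convert}(a,t)$ at $y$ is between $(1+\eta)^{-2}$ and $(1-\eta)^{-2}$ times $p_{v,\delta}(Q^\top y)$.*

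*Proof.* Let $x,y$ be the variables in Algorithm 1. The density of $x$ is $\varphi_\rho(x)/\theta_\rho(x)$. Since $J$ is integral, $Ja=Jx\bmod1$. The joint density of $(x,y)$ is therefore
$$\frac{\varphi_\rho(x)}{\theta_\rho(x)}\cdot\theta_{\sqrt{v-\beta^2}}(y-Jx-\delta)\cdot\frac{\varphi_\tau(y-r\omega x/\rho^2)}{\theta_\tau(y-r\omega x/\rho^2)}.$$
By (4) and (5), both denominators lie in $[1-\eta,1+\eta]$.

Put $\mu=r/\omega$. The two factorizations of a joint Gaussian density give
$$\varphi_\rho(x)\,\varphi_\tau(y-r\omega x/\rho^2)=\varphi_\omega(y)\,\varphi_\varsigma(x-\mu y).$$
If $x\sim\mathcal N(\mu y,\varsigma^2I)$, then $Jx\sim\mathcal N(\mu Jy,\beta^2I)$, because $JJ^\top=k^2I$. Integrating the numerator over $x$ thus yields
$$\varphi_\omega(y)\,\theta_{\sqrt v}\big((I-\mu J)y-\delta\big).$$
Skew-symmetry gives
$$(I-\mu J)^\top(I-\mu J)=(1+\mu^2k^2)I=(\gamma/\omega)^2I.$$
So $I-\mu J=(\gamma/\omega)Q^\top$ for an orthogonal $Q$ that does not depend on $v$ or $\delta$. Rescaling $y$ by $\gamma/\omega$ proves the claim. ∎

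### B.3 The response of the detector

For $i\in[N]$ and $y\in\mathbb R^d$, let $H_i(y)$ be the probability that $\mathcal D$ accepts
$$(Ry_1,\dots,Ry_{i-1},\ Ry,\ g_{i+1},\dots,g_N).$$
Here $R$ is Haar, $y_j\sim P$ and $g_j\sim\mathcal N(0,\gamma^2I)$, all independent. Define
$$\Psi_{i,v}(\delta)=\int H_i(y)\,p_{v,\delta}(y)\,dy.$$

**Lemma 3.** *Every $\Psi_{i,v}$ is invariant under signed permutations of the coordinates. Moreover, there are $i\in[N]$, $v\in\mathcal V$ and a number $h$ with $|h|\ge1/(2\Lambda)$ such that, for all $\delta$,*
$$\Big|\Psi_{i,v}(\delta)-\Psi_{i,v}(0)-\frac h2\|\delta\|^2\Big|\le\frac{s^4\|\delta\|^4}{24}.\tag{6}$$

*Proof.* The law $P$ is invariant under signed permutations, and these can be absorbed into $R$. So $H_i$ is invariant as well. A change of variables gives
$$\Psi_{i,v}(\delta)=\mathbb E\,G_i(\delta+\sqrt v\,g),\qquad G_i(x)=\sum_{z\in\mathbb Z^d}H_i(x+z)\,\varphi_\gamma(x+z).\tag{7}$$
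The function $G_i$ is invariant, and hence so is $\Psi_{i,v}$. In particular, $\Psi_{i,v}$ is even and its Hessian at zero is $h_i(v)I$ for a scalar $h_i(v)$.

*Derivative bounds.* We have $0\le G_i\le\theta_\gamma\le2$, so $|G_i-1|\le1$. Differentiating (7) four times inserts $v^{-2}$ times a Hermite polynomial of degree four in $g$. This polynomial has mean zero and $L^2$ norm at most $\sqrt{24}$. For unit vectors $w$ and $v\ge\nu^2$, (4) then gives
$$|\partial_w^4\Psi_{i,v}|\le5/v^2\le s^4,\qquad|\partial_1^2\partial_j^2\Psi_{i,v}|\le s^4.\tag{8}$$
Taylor's theorem now gives (6) with $h=h_i(v)$, for every $i$ and every $v\ge\nu^2$.

*A point of large curvature.* Consider the differences $\mathbb E_PH_i-\mathbb E_{\mathcal N(0,\gamma^2I)}H_i$. Summed over $i$, they telescope to the signed advantage of $\mathcal D$. So one of them has absolute value at least $\varepsilon/N$. Fix that $i$.

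By (5), the two expectations are within $\eta$ of $\Psi_{i,\nu^2}(0)$ and $\Psi_{i,r^2}(0)$, respectively. Hence
$$|\Psi_{i,\nu^2}(0)-\Psi_{i,r^2}(0)|\ge\frac{\varepsilon}{2N}.$$
By (7), $\Psi$ satisfies the heat equation $\partial_v\Psi_{i,v}=\frac12\Delta\Psi_{i,v}$, so $\partial_v\Psi_{i,v}(0)=\frac d2h_i(v)$. By the mean value theorem, some $v^*\in[\nu^2,r^2]$ has
$$|h_i(v^*)|\ge\frac{\varepsilon}{Ndr^2}\ge\frac1\Lambda.$$
The heat equation and (8) also give $|h_i'(v)|\le ds^4/2\le\Lambda^4$. A point $v\in\mathcal V$ within $\Lambda^{-6}$ of $v^*$ therefore has $|h_i(v)|\ge1/(2\Lambda)$. ∎

**Lemma 4.** *For every $k$-conformal $J$, Algorithm 2 uses at most $T=\lceil\Lambda^{35}\rceil$ $J$-samples and returns $J$ with probability at least $3/4$.*

*Proof.* Consider $\mathrm{Trial}(i,v,j,l,c)$. The modified input $a'=a-\zeta e_l$ is uniform and independent of the noise. Its label is $Ja'+\delta_c$ plus Gaussian noise of variance $\beta^2+v-\nu^2=v-\beta^2$, where
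$$\delta_c=\zeta(Je_l-ce_j).$$
Extend $\delta_c$ by zeros to $\mathbb R^d$, and put $\tilde Q=Q\oplus I_{d-n}$.

By Lemma 2 and (5), the density of the last padded vector is within $4\eta$ in $L^1$ of $p_{v,\delta_c}(\tilde Q^\top y)$. Each earlier vector is within $3\eta$ in total variation of $\tilde Qy$ with $y\sim P$. The Haar matrix absorbs $\tilde Q$, so
$$\big|\Pr[\text{the trial accepts}]-\Psi_{i,v}(\delta_c)\big|\le4N\eta\le4\Lambda^{-17}.$$

Since $|\mathcal V|\le\Lambda^7$, the algorithm computes at most $N|\mathcal V|n^2(2k+3)\le\Lambda^9$ frequencies. Each uses at most $N\lceil\Lambda^{24}\rceil$ samples, which gives the bound $T$. By Hoeffding's inequality and a union bound, with probability at least $1-2\Lambda^9e^{-\Lambda^2/50}\ge3/4$, every frequency is within $\Lambda^{-11}/10$ of its mean. On this event,
$$|F(i,v,j,l,c)-\Psi_{i,v}(\delta_c)|\le\Lambda^{-11}/8\quad\text{for all arguments.}\tag{9}$$

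Fix $j$ and $l$. If $\kappa=J_{jl}$, then $\delta_{\kappa-1}$ and $\delta_{\kappa+1}$ differ only in the sign of coordinate $j$. Every $\Psi_{i,v}$ takes equal values on them. By (9), the objective in Algorithm 2 is at most $\Lambda^{-11}/4$. This $\kappa$ is admissible because $|J_{jl}|\le k$.

If $\kappa\ne J_{jl}$, then
$$\big|\,\|\delta_{\kappa-1}\|^2-\|\delta_{\kappa+1}\|^2\big|=4\zeta^2|J_{jl}-\kappa|\ge4\zeta^2,\qquad\|\delta_{\kappa\pm1}\|\le\zeta(2k+1)\le\Lambda^{-4}.$$
For the pair $(i,v)$ from Lemma 3, inequality (6) gives
$$|\Psi_{i,v}(\delta_{\kappa-1})-\Psi_{i,v}(\delta_{\kappa+1})|\ge2|h|\zeta^2-\Lambda^{-12}\ge0.9\,\Lambda^{-11}.$$
By (9), the objective exceeds $\Lambda^{-11}/2$. So $J_{jl}$ is the unique minimizer. ∎

### B.4 Proof of Theorem 2

First suppose we are given a uniform $C\in\mathbb Z_q^{n\times\lambda}$ and $T$ vectors $a_1,\dots,a_T$. Either they are independent and uniform, or $a_i=Cb_i/q+\alpha\xi_i\bmod1$ with independent uniform $b_i$ and standard Gaussian $\xi_i$.

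Draw $J$ uniformly from $\mathcal J$ and form the labels $t_i=Ja_i+\beta g_i\bmod1$. Run Algorithm 2 on the pairs $(a_i,t_i)$, and accept if it returns $J$. In the uniform case we accept with probability at least $3/4$, by Lemma 4.

In the LWE case, integrality of $J$ gives
$$t_i=JCb_i/q+\alpha J\xi_i+\beta g_i\bmod1.$$
Consider a modified experiment that omits the term $\alpha J\xi_i$ from the labels. Condition on $J$, $C$ and all $b_i,\xi_i$. The Kullback–Leibler divergence between the two label distributions is then at most $\alpha^2k^2\sum_i\|\xi_i\|^2/(2\beta^2)$. By Pinsker's inequality, Jensen's inequality and (4), the two experiments are at total variation distance at most
$$\frac{\alpha k\sqrt{nT}}{2\beta}\le\frac{\alpha s\Lambda^{18}}8\le\frac18.$$

In the modified experiment, fix all randomness except $J$. The output of Algorithm 2 now depends on $J$ only through $JC\bmod q$, which takes at most $q^{n\lambda}=2^{nB}$ values. So the output is correct for at most $2^{nB}$ of the $2^{m^2}$ matrices in $\mathcal J$. By (3), this has probability at most $1/8$.

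We therefore accept in the LWE case with probability at most $1/4$, and our advantage is at least $1/2$.

Finally, suppose we are given a single challenge $(C,a)$. Place $a$ at a uniformly random position in $[T]$. Fill the earlier positions with fresh LWE vectors for the same $C$, and the later positions with uniform vectors. The differences telescope, so the advantage is at least $1/(2T)\ge\Lambda^{-36}$. ∎

## C Proof of Theorem 3

**Part 1.** Suppose a polynomial-time detector has inverse-polynomial advantage for infinitely many $d$. Then $\Lambda\le d^{C_1}$ for a constant $C_1\ge1$.

Under A1 we may assume $c\le1$. Take $\lambda=\lceil d^{c/3}\rceil$ and $\alpha=\lambda^{-60C_1/c}\le\Lambda^{-20}$. Then $n\le d^{c/3}\operatorname{polylog}(d)$, so (2) holds for large $d$. Theorem 2 gives circuits of size $\operatorname{poly}(\lambda)$ with advantage $1/\operatorname{poly}(\lambda)$, contradicting A1.

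Under A2, take $\lambda=\lceil(\log d)^{2/c_0}\rceil$. Then $2^{\lambda^{c_0}}$ is superpolynomial in $d$, so $\alpha\le\Lambda^{-20}$ for large $d$. Also $n=O(\lambda^2\log^2\lambda)$, so $8n^2\log\Lambda\le(\log d)^{8/c_0+2}$ and (2) holds. Theorem 2 contradicts A2.

**Part 2.** Suppose an algorithm achieves weak recovery with probability at least $d^{-C_2}$ for infinitely many $d$. Symmetrize it by rotating its input with a fresh Haar matrix and rotating its output back. It then has the same success probability for every fixed $O$. On Gaussian data, its output is uniform on the sphere.

Fix an integer $p\ge(C_2+2)/(2c')$. Run the symmetrized algorithm independently on two batches to obtain $u$ and $u'$. Accept with probability $\langle u,u'\rangle^{2p}$.

Let $U$ be the mean of $u^{\otimes2p}$ under the uniform law, and let $S_O$ be its mean given $O$ under (1). The two acceptance probabilities are $\|U\|^2$ and $\mathbb E\|S_O\|^2$. Since $\langle u^{\otimes2p},U\rangle$ is constant on the sphere, $\langle S_O,U\rangle=\|U\|^2$. So the advantage equals $\mathbb E\|S_O-U\|^2$.

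For each $O$, some column $o$ satisfies $|\langle u,o\rangle|\ge d^{-1/2+c'}$ with probability at least $d^{-C_2-1}$. For large $d$ this gives
$$\|S_O-U\|\ge\langle S_O-U,\,o^{\otimes2p}\rangle\ge d^{-C_2-1-p+2pc'}-(2p/d)^p\ge d^{-p}.$$
The advantage is at least $d^{-2p}$, contradicting part 1.

**Part 3.** Let $X$ be uniform on $[-\frac12,\frac12]$, let $X'\sim\mathcal N(0,\frac1{12})$, and put $s'^2=s^2+\frac1{12}$. The rounded Gaussian has mass function $f(z)=\mathbb E\varphi_s(z-X)$, while $\varphi_{s'}(z)=\mathbb E\varphi_s(z-X')$.

With $t=z/s$ and $u=x/s$, we have $\varphi_s(z-x)/\varphi_s(z)=e^{tu-u^2/2}$. Expand this to third order in $u$. The remainder is at most a constant times
$$u^4(1+|t|+|u|)^4e^{|tu|}\le u^4(1+|t|+|u|)^4e^{t^2/8+2u^2}.$$
The first three moments of $X$ and $X'$ agree. Taking expectations, and using $s\ge1$,
$$|f(z)-\varphi_{s'}(z)|=O\big(s^{-4}(1+|t|)^4e^{t^2/8}\varphi_s(z)\big).$$
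Symmetry of $X$ gives $f(z)\ge e^{-1/8}\varphi_s(z)$. Hence
$$\sum_{z\in\mathbb Z}\Big(\sqrt{f(z)}-\sqrt{\varphi_{s'}(z)}\Big)^2\le\sum_{z\in\mathbb Z}\frac{(f(z)-\varphi_{s'}(z))^2}{f(z)}=O(s^{-8}).$$
Since $\theta_{s'}(0)=1+O(e^{-s^2})$, the squared Hellinger distance between $f$ and $D_{s'}$ is also $O(s^{-8})$.

Over $Nd$ independent entries, the total variation distance is $O(\sqrt{Nd}/s^4)$. This is at most $1/4$ when $c_1$ is small enough. An algorithm with success probability $1/2$ for rounded sources would thus succeed with probability at least $1/4$ on $\mathrm{ICA}(d,s',\sigma)$. Since $s'\ge s$, this contradicts part 2. ∎
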